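# An Extension Theorem for Continuous Pseudo-monotone Operators on Uniformly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many projection methods for variational inequalities evaluate the cost operator outside the feasible set, and are analysed for operators that are pseudo-monotone on the whole space. We ask when this assumption costs nothing. We prove that every continuous pseudo-monotone operator on a bounded uniformly convex body in a separable Banach space has a continuous pseudo-monotone extension to the whole space. For a compact convex body in $\mathbb R^n$, this extension property and its monotone analogue hold if and only if the body is strictly convex. Lipschitz continuity cannot be kept in general. On a Hilbert ball, a Lipschitz operator that is monotone, or pseudo-monotone and bounded away from zero, has an extension of the same monotonicity type that is $\frac12$-Hölder on bounded sets. This exponent is optimal in dimension at least three.

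**Keywords** Variational inequality · Pseudo-monotone operator · Extension · Uniformly convex set · Banach space

**Mathematics Subject Classification** 47H05 · 47J20 · 54C20 · 90C33

## 1 Introduction

A variational inequality (VI) is given by a convex set $C$ and an operator $A$ on $C$. The existence theory, from Hartman and Stampacchia [2] to the pseudo-monotone theory of Karamardian [3] and Yao [4], uses no values of $A$ outside $C$. Neither do the projection methods of Korpelevich [5] and of Iusem and Svaiter [6].

Later methods often leave the feasible set, and assume monotonicity on the whole space; see, for example, [7,8]. The method of Jolaoso, Taiwo, Alakoya and Mewomo [1] is stated for a continuous pseudo-monotone operator on a Banach space $E$, with no Lipschitz condition. Its starting point and anchor are arbitrary, and its line search may begin far beyond the feasible segment. The two experiments in [1] use first trial steps $10$ and $3$, on a polyhedron and on the unit ball of $\ell_3$. This raises the following question, which we have not found in the literature.

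*For which sets $C$ is every continuous pseudo-monotone operator on $C$ the restriction of a continuous pseudo-monotone operator on $E$?*

Maximal extensions, whether monotone [9] or pseudo-monotone [10], do not answer it, since they may be multivalued or have empty values. Ryu et al. [11] showed that Lipschitz monotone data on a finite set need not extend with the same constants. Azagra and Mudarra [12] obtained criteria for extending differentiable convex functions, which concern the gradient case.

The closest work is that of De Bernardi and Veselý [13,14] on quasiconvex functions. They extended uniformly continuous quasiconvex functions from uniformly convex sets, characterized the finite-dimensional sets that allow continuous extensions, and showed that Lipschitz continuity can be lost. Such functions can be extended through their sublevel sets. A pseudo-monotone operator has no sublevel sets in general, and for a gradient our question asks for continuity of their normals as well.

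Motivated by [1,13,14], we prove that the extension exists whenever $C$ is a bounded uniformly convex body and $E$ is separable. It can fail as soon as the boundary of $C$ contains a segment. This settles the question for compact convex bodies in $\mathbb R^n$. We also determine how much regularity a Lipschitz monotone operator can keep when it is extended from a Hilbert ball. No convergence result of [1] is used.

## 2 Preliminaries

Throughout, $E$ is a real Banach space with dual $E^*$ and closed unit ball $B$. Continuity refers to the norm topologies, and $\rightharpoonup$ denotes weak convergence. We write $t_+=\max\{t,0\}$. For $A:C\to E^*$, the set $VI(C,A)$ consists of all $p\in C$ with $\langle Ap,y-p\rangle\ge0$ for every $y\in C$.

**Definition 2.1** The operator $A$ is

- (a) monotone on $C$, if $\langle Ay-Ay',y-y'\rangle\ge0$ for all $y,y'\in C$;
- (b) pseudo-monotone on $C$, if $\langle Ay,y'-y\rangle\ge0$ implies $\langle Ay',y'-y\rangle\ge0$ for all $y,y'\in C$.

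**Definition 2.2** A convex body is a closed, bounded and convex set $C$ with nonempty interior. A unit normal at $z\in\partial C$ is a functional of norm one that attains its maximum over $C$ at $z$. The body is

- (a) strictly convex, if $\partial C$ contains no nondegenerate segment;
- (b) uniformly convex, if there is a nondecreasing function $\delta$, with $\delta(0)=0$ and $\delta(t)>0$ for $t>0$, such that
$$\tfrac12(y+y')+\delta(\|y-y'\|)B\subset C\qquad\forall y,y'\in C.\tag{1}$$

In $\mathbb R^n$ the two notions agree, by compactness.

**Remark 2.1** If $C$ is uniformly convex, then $C-C$ is the ball of an equivalent uniformly convex norm. Hence $E$ is reflexive and has an equivalent norm that is both uniformly convex and uniformly smooth [15,16]. For such a norm, each unit $\mu\in E^*$ has a unique $b(\mu)\in B$ with $\langle\mu,b(\mu)\rangle=1$. Moreover, uniform convexity of $E^*$ gives:

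**(U)** For every $\varepsilon>0$ there is $\eta>0$ such that $\|\mu-\mu'\|\le\varepsilon$ whenever the unit functionals $\mu,\mu'$ are both at least $1-\eta$ at a common point of $B$.

**Lemma 2.1** [4] *Let $Y$ be a nonempty, weakly compact and convex subset of a reflexive space, and let $A$ be continuous and pseudo-monotone on $Y$. Then $VI(Y,A)$ is nonempty and equals the closed convex set $\{p\in Y:\langle Ay,y-p\rangle\ge0\ \ \forall y\in Y\}$.*

**Lemma 2.2** [17] *A set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point, provided its graph is closed and its values are nonempty and convex.*

**Lemma 2.3** *Let $C$ satisfy (1), let $\Psi$ be concave and $\ell$-Lipschitz on $C$, and let $\xi\in E^*$. If $\Phi=\xi+\Psi$ attains its maximum over $C$ at $y$, then*
$$\Phi(y')\le\Phi(y)-2(\|\xi\|-\ell)\,\delta(\|y-y'\|)\qquad\forall y'\in C.$$
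*If $\|\xi\|>\ell$, then $y\in\partial C$.*

*Proof* Choose $b\in B$ with $\langle\xi,b\rangle=\|\xi\|$. A displacement $tb$, $t\ge 0$, within $C$ increases $\Phi$ by at least $t(\|\xi\|-\ell)$. This proves the last claim. For the first, start at $\frac12(y+y')$, take $t=\delta(\|y-y'\|)$ and use concavity. □

In particular, a unit normal $n$ at $z$ satisfies
$$\langle n,z-y\rangle\ge2\delta(\|y-z\|)\qquad\forall y\in C.\tag{2}$$

## 3 Main Results

In this section, $E$ is separable, $C$ is a uniformly convex body, and $A:C\to E^*$ is continuous and pseudo-monotone. We use a norm as in Remark 2.1, scaled so that $\operatorname{diam}C\le1$. Put
$$Z=\{y\in C:Ay=0\},\qquad a(y)=Ay/\|Ay\|\quad(y\in C\setminus Z).$$
We first extend the direction field $a$.

**Construction 3.1**

**Step 0:** For $z\in\partial C\setminus Z$ and $s\in\,]0,\frac12]$, put $e=b(a(z))$ and choose a unit normal $n$ at $z$. By (2) and continuity, there is $h>0$ such that
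$$Ay\ne0\ \text{ and }\ \|a(y)-a(z)\|\le s/2\qquad\text{if }y\in C,\ \langle n,z-y\rangle\le3h.\tag{3}$$
Put $c=s\delta(h)/16$, and choose $0<\rho\le\min\{h,s/16\}$ such that
$$|\langle a(v),y-v\rangle-\langle a(v'),y-v'\rangle|<c\qquad\forall y\in C,\ \ \forall v,v'\in C\cap(z+2\rho B).\tag{4}$$
Put $\kappa=\rho\delta(h)$. Then $\kappa\le c\le\delta(h)/2$.

**Step 1:** For $y\in C$, define
$$\psi(y)=\min\{1,(3-\langle n,z-y\rangle/h)_+\},$$
$$w(y)=\inf\big(\{1\}\cup\{\langle n',z'-y\rangle: z'\in\partial C,\ \|z'-z\|\ge\rho,\ n'\text{ a unit normal at }z'\}\big).$$
Both functions take values in $[0,1]$, and $\psi$ is weakly continuous. The function $w$ is concave and $1$-Lipschitz. It vanishes at the boundary points at distance at least $\rho$ from $z$, and $w(z)>0$ by (2). Define also
$$K=\{t((1-s)v-e):0\le t\le1,\ v\in B\}\subset2B.$$
This weakly compact convex set contains $0$ and has support function
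$$H(\mu)=\big((1-s)\|\mu\|-\langle\mu,e\rangle\big)_+.$$

**Step 2:** For each $s\in\{\frac12,\frac13,\dots\}$, select countably many of the relatively open sets $\{\psi w>0\}$ that cover $\partial C\setminus Z$. Number all the selected data by $i=1,2,\dots$. (If $\partial C\subset Z$, all sums below are empty.) Choose $\varepsilon_i>0$ with
$$\varepsilon_i\le2^{-i}s_i/16,\qquad2\sum_{j\ge i}\varepsilon_j\le\kappa_i.\tag{5}$$

**Step 3:** For $u,y\in C$, put
$$\Gamma_u(y)=y+\sum_i\varepsilon_i\psi_i(u)w_i(y)K_i,\qquad D=\bigcup_{p\in VI(C,A)}\Gamma_p(p).$$
Call $(x,\mu,y,\theta,r)$ an *admissible tuple at $x$* if $y\in C$, $\|\mu\|=1$, $\theta,r\ge0$, $\theta r=0$, $x\in\Gamma_y(y)+rB$, and
$$\langle\mu,x'-x\rangle+r\le\theta\langle Ay,y'-y\rangle\qquad\forall y'\in C,\ \forall x'\in\Gamma_y(y').\tag{6}$$

**Remark 3.1** The extended direction at $x$ will be $\mu$. If $A=\nabla f$, the construction resembles the passage from $f$ to $x\mapsto\min\{f(y):x\in y+K\}$, a level sum in the sense of [18]. Here the added set depends on $y$ and lies behind the hyperplane determined by $Ay$, so that nothing changes on $C$.

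We begin with the elementary properties of these objects. For $y\in C$ and a unit $\mu$, put
$$I(y,\mu)=\{i:\psi_i(y)>0,\ \langle\mu,e_i\rangle\le1-s_i\}.$$

**Lemma 3.1**

(i) *The graph of $\Gamma_u$ is convex and weakly compact.*

(ii) *Let $y\in\partial C\setminus Z$ and $\|\mu_m\|=1$. If $H_i(\mu_m)\to0$ for every $i$ with $\psi_i(y)w_i(y)>0$, then $\mu_m\to a(y)$.*

(iii) *Let $y\in C$, $y'\in\partial C$, $\psi_i(y)<1$ and $w_i(y')>0$. Then $\|y-y'\|\ge h_i$. If also $\langle a(y'),y-y'\rangle\ge c_i$, then $\langle Ay,y-y'\rangle\ge\kappa_i\|Ay\|$.*

(iv) *Let $x$ maximize a unit $\mu$ over $\Gamma_y(y)+rB$, and write $I=I(y,\mu)$, $b=b(\mu)$. There are numbers $0\le\sigma_i\le\varepsilon_i\psi_i(y)w_i(y)$ such that*
$$x=y+Rb-\sum_{i\in I}\sigma_ie_i,\qquad R:=r+\sum_{i\in I}(1-s_i)\sigma_i\ge\tfrac13\|x-y\|.\tag{7}$$
*Moreover, $x-Rb+RB\subset\Gamma_y(y)+rB$.*

*Proof* (i) Convexity follows because $w_i$ is concave and $K_i$ is convex and contains $0$. Let $y_m\rightharpoonup y$ and $k_{i,m}\in K_i$. Along a diagonal subsequence, $k_{i,m}\rightharpoonup k_i\in K_i$ and $w_i(y_m)\to\bar w_i\le w_i(y)$. Since $\bar w_ik_i\in w_i(y)K_i$ and the series converges uniformly, the graph is weakly compact.

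(ii) For these indices, $\liminf_m\langle\mu_m,e_i\rangle\ge1-s_i$, while $\langle a(y),e_i\rangle\ge1-s_i/2$ by (3). By Step 2, $s_i$ can be arbitrarily small. Apply (U).

(iii) We have $\|y'-z_i\|<\rho_i\le h_i$ and $\langle n_i,z_i-y\rangle>2h_i$, so $\|y-y'\|\ge h_i$. For $b\in B$, the point
$$v=(1-\rho_i)y'+\rho_i\big(\tfrac12(y+y')+\delta(h_i)b\big)$$
belongs to $C\cap(z_i+2\rho_iB)$. Under the additional hypothesis, (4) gives $\langle Av,y-v\rangle>0$. Hence $\langle Ay,y-v\rangle\ge0$, that is,
$$(1-\rho_i/2)\langle Ay,y-y'\rangle\ge\kappa_i\langle Ay,b\rangle.$$
Take the supremum over $b$.

(iv) Each summand of $x$ maximizes $\mu$ over its own set. A nonzero maximizer over $K_i$ has the form $t((1-s_i)b-e_i)$, and exists only if $\langle\mu,e_i\rangle\le1-s_i$. This gives the representation. The bound follows from $\sum\sigma_i\le2R$. For the inclusion, replace $b$ by an arbitrary point of $B$. □

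Next we show that admissible tuples exist.

**Lemma 3.2**

(i) *For $x\in C\setminus Z$, the tuple $(x,a(x),x,1/\|Ax\|,0)$ is admissible.*

(ii) *There is an admissible tuple at every $x\in E\setminus D$.*

*Proof* (i) By (3), $\psi_i(x)H_i(a(x))=0$ for all $i$, which gives (6).

(ii) For $u\in C$, let $C_u=\bigcup_{y\in C}\Gamma_u(y)$. This is a convex body containing $C$. Put
$$r(u)=\operatorname{dist}(x,C_u),\qquad Y(u)=\{y\in C:x\in\Gamma_u(y)+r(u)B\}.$$
Let $S(u)=VI(Y(u),A)$ if $x\in\operatorname{int}C_u$, and let $S(u)=Y(u)$ otherwise. These sets are nonempty and convex by Lemmas 3.1(i) and 2.1.

The weak topology of $C$ is compact and metrizable. To see that $S$ has a closed graph, let $u_m\rightharpoonup u$, $y_m\rightharpoonup y$ and $y_m\in S(u_m)$. The numbers
$$\eta_m=\frac1m+2\sum_i\varepsilon_i|\psi_i(u_m)-\psi_i(u)|$$
tend to $0$, and they bound the Hausdorff distance between $\Gamma_{u_m}(v)$ and $\Gamma_u(v)$ for all $v\in C$. Thus $r(u_m)\to r(u)$, and $y\in Y(u)$ by Lemma 3.1(i). If $x\notin\operatorname{int}C_u$, this means $y\in S(u)$.

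Otherwise, there is $\sigma>0$ such that $x+\sigma B\subset C_{u_m}$ for large $m$. Given $v\in Y(u)$, choose $x_m\in\Gamma_{u_m}(v)$ with $\|x_m-x\|\le\eta_m$. Choose also $v_m'\in C$ with
$$x+(\sigma/\eta_m)(x-x_m)\in\Gamma_{u_m}(v_m').$$
By convexity of the graph, $v_m=(\sigma v+\eta_mv_m')/(\sigma+\eta_m)$ lies in $Y(u_m)$. Hence $\langle Av_m,v_m-y_m\rangle\ge0$. Since $v_m\to v$, we get $\langle Av,v-y\rangle\ge0$. Lemma 2.1 gives $y\in S(u)$.

By Lemma 2.2, there is $y\in S(y)$. If $x\notin\operatorname{int}C_y$, separating $x$ from $C_y$ gives (6) with $\theta=0$ and $r=r(y)$.

If $x\in\operatorname{int}C_y$, consider the bounded convex function
$$\varphi(x')=\min\{\langle Ay,y'\rangle:y'\in C,\ x'\in\Gamma_y(y')\}\qquad(x'\in C_y).$$
It has a subgradient $\xi$ at $x$, and $\varphi(x)=\langle Ay,y\rangle$. Thus $\langle\xi,x'-x\rangle\le\langle Ay,y'-y\rangle$ whenever $x'\in\Gamma_y(y')$. If $\xi=0$, then $y\in VI(C,A)$ and $x\in D$, which is excluded. Division by $\|\xi\|$ gives (6) with $r=0$. □

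Uniform convexity improves (6) as follows.

**Lemma 3.3** *For an admissible tuple, put $I=I(y,\mu)$ and $\lambda=\|\mu-\theta Ay\|$. Then $x$ maximizes $\mu$ over $\Gamma_y(y)+rB$, and*
$$\lambda\ge\tfrac14s_i\max\{1,\theta\|Ay\|\}\qquad\forall i\in I.\tag{8}$$
*If $\lambda>0$, then $y\in\partial C$. For all $y'\in C$,*
$$\langle\mu,y'-x\rangle+\sum_i\varepsilon_i\psi_i(y)w_i(y')H_i(\mu)+r\le\theta\langle Ay,y'-y\rangle-\lambda\delta(\|y-y'\|).\tag{9}$$

*Proof* The first claim is (6) with $y'=y$. For $i\in I$, (3) gives $\|a(y)-\mu\|\ge\langle a(y)-\mu,e_i\rangle\ge s_i/2$. Put $\tau=\theta\|Ay\|$. Since $|1-\tau|\le\lambda$, the triangle inequality yields $\max\{1,\tau\}\|a(y)-\mu\|\le2\lambda$. This proves (8).

Consider
$$\Phi(y')=\langle\mu-\theta Ay,y'\rangle+\sum_i\varepsilon_i\psi_i(y)H_i(\mu)w_i(y').$$
By admissibility, $\Phi(y')\le\langle\mu,x\rangle-r-\theta\langle Ay,y\rangle\le\Phi(y)$. So $y$ maximizes $\Phi$, and the last inequality is an equality. Only indices in $I$ contribute to the sum. By (5) and (8), its Lipschitz constant is at most $2\sum_{i\in I}\varepsilon_i\le\lambda/2$. Lemma 2.3 gives the remaining claims. □

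The next lemma is the main estimate. Primes mark the data of a second tuple.

**Lemma 3.4**

(i) *For two admissible tuples, put*
$$P=\langle\mu,x'-x\rangle+\tfrac13\|x'-y'\|\big(1-\langle\mu,b(\mu')\rangle\big)+\tfrac12\lambda\delta(\|y-y'\|),$$
*and define $P'$ by interchanging the tuples. Then $\min\{P,P'\}\le0$.*

(ii) *Every admissible tuple satisfies $\langle\mu,x'-x\rangle\le0$ for all $x'\in D$.*

*Proof* For $y'\in C$, put
$$\alpha=\theta\langle Ay,y'-y\rangle-\tfrac12\lambda\delta(\|y-y'\|).$$
If all the hypotheses of Lemma 3.1(iii) hold for an index $i$, then
$$\alpha\le-\kappa_i(\theta\|Ay\|+\lambda)\le-\kappa_i.\tag{10}$$

(i) By (7) for the second tuple,
$$\langle\mu,x'\rangle+R'\big(1-\langle\mu,b(\mu')\rangle\big)\le\langle\mu,y'\rangle+r'+\sum_{i\in I'}\varepsilon_iw_i(y')H_i(\mu).$$
Together with (9), this gives
$$P\le\alpha+r'-r+2\sum_{i\in F}\varepsilon_i,\qquad F=\{i\in I':\psi_i(y)<1,\ w_i(y')>0\}.$$
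The symmetric bound holds for $P'$, with $\alpha'$ and $F'$. By Lemma 3.3, $y'\in\partial C$ if $F\ne\emptyset$, and $y\in\partial C$ if $F'\ne\emptyset$.

Put $\kappa=0$ if $F\cup F'=\emptyset$. Otherwise, put $i=\min(F\cup F')$ and $\kappa=\kappa_i$; in this case $\|y-y'\|\ge h_i$. By (5), it suffices to show that
$$\min\{\alpha+r'-r,\ \alpha'+r-r'\}\le-\kappa.$$

*Case I: $r\ne r'$.* Say $r>r'$. Then $\theta=0$ and $\lambda=1$, so $\alpha=-\frac12\delta(\|y-y'\|)\le-\kappa$.

*Case II: $r=r'$ and $\kappa=0$.* By pseudo-monotonicity, one of $\langle Ay,y'-y\rangle$ and $\langle Ay',y-y'\rangle$ is nonpositive. So is one of $\alpha$ and $\alpha'$.

*Case III: $r=r'$ and $\kappa>0$.* Say $i\in F$. If $\langle a(y'),y-y'\rangle\ge c_i$, use (10). Otherwise, put $M=\max\{1,\theta'\|Ay'\|\}$. By (8),
$$\alpha'\le Mc_i-\tfrac18Ms_i\delta(h_i)=-Mc_i\le-\kappa_i.$$

(ii) Let $x'\in\Gamma_p(p)$ with $p\in VI(C,A)$, and take $y'=p$. By (9),
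$$\langle\mu,x'-x\rangle\le\alpha+2\sum_{i\in F}\varepsilon_i,\qquad F=\{i:\psi_i(y)<1,\ \psi_i(p)w_i(p)>0\}.$$
Lemma 2.1 gives $\alpha\le0$, which suffices if $F=\emptyset$. Otherwise, let $i=\min F$. Then $Ap\ne0$ by (3), so $p\in\partial C$ and $-a(p)$ is a unit normal at $p$. By (2) and Lemma 3.1(iii), $\langle a(p),y-p\rangle\ge2\delta(h_i)\ge c_i$. Now apply (10) and (5). □

**Lemma 3.5** *Let $(x_m,\mu_m,y_m,\theta_m,r_m)$ be admissible tuples with $x_m\to x\notin Z$. Then $\{\mu_m\}$ converges. If $x\in C$, its limit is $a(x)$.*

*Proof* If $x\notin C$, then $\|x_m-y_m\|$ is eventually bounded away from zero. By Lemma 3.4(i),
$$\min\{1-\langle\mu_m,b(\mu_k)\rangle,\ 1-\langle\mu_k,b(\mu_m)\rangle\}\to0\qquad(m,k\to\infty).$$
Hence $\{\mu_m\}$ is a Cauchy sequence by (U).

Let $x\in C$. After passing to subsequences, it suffices to treat two cases.

*Case I: $y_m\to x$.* If $x\in\operatorname{int}C$, then eventually $\lambda_m=0$, so $\mu_m=a(y_m)\to a(x)$. If $x\in\partial C$, then
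$$r_m+\sum_i\varepsilon_i\psi_i(y_m)w_i(y_m)H_i(\mu_m)=\langle\mu_m,x_m-y_m\rangle\to0,$$
and Lemma 3.1(ii) applies.

*Case II: $\|y_m-x\|\ge t>0$.* Eventually $\|x_m-y_m\|\ge t/2$. Fix $N$ with $2\sum_{i>N}\varepsilon_i<t/2$. By (7), either $r_m>0$, so that $\lambda_m=1$, or $I_m$ contains an index $i\le N$. By (8), $\lambda_m$ is therefore eventually bounded away from zero.

Apply Lemma 3.4(i) to the $m$-th tuple and the tuple of Lemma 3.2(i) at $x$. For large $m$ we have $P>0$, and hence $P'\le0$. Thus
$$\tfrac t6\big(1-\langle a(x),b(\mu_m)\rangle\big)\le\|x_m-x\|,$$
and (U) gives $\mu_m\to a(x)$. □

We can now prove the extension theorem.

**Theorem 3.1** *Let $C$ be a bounded uniformly convex body in a separable Banach space $E$. Every continuous pseudo-monotone operator $A:C\to E^*$ has a continuous pseudo-monotone extension $\tilde A:E\to E^*$.*

*Proof* Let $W$ be the set of points outside $Z$ at which an admissible tuple exists. Applying Lemma 3.5 to interlaced sequences shows that $\mu=\mu(x)$ is uniquely determined and continuous on $W$. By Lemma 3.2(i), $\mu=a$ on $C\setminus Z$.

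We shall find a closed set $\tilde Z$ with $\tilde Z\cap C=Z$, and extend $\mu$ to a continuous unit field on $E\setminus\tilde Z$, such that
$$\min\{\langle\mu(x),x'-x\rangle,\langle\mu(x'),x-x'\rangle\}\le0,\qquad\langle\mu(x),z-x\rangle\le0\tag{11}$$
for all $x,x'\notin\tilde Z$ and $z\in\tilde Z$.

**CASE A:** $VI(C,A)=Z$. All $\psi_i$ vanish on $Z$, so $D=Z$ and $W=E\setminus Z$. Take $\tilde Z=Z$. Then (11) follows from Lemma 3.4.

**CASE B:** There is $p\in VI(C,A)$ with $Ap\ne0$. By (2) and Lemma 2.1, $p$ is the only solution. Hence $Z=\emptyset$ and $D=\Gamma_p(p)$. Since $p\in\partial C$, some $\psi_i(p)w_i(p)$ is positive, so $D$ is a convex body.

Fix $x\in\partial D$, and let $\mu_m$ be unit functionals with
$$\sup_{x'\in D}\langle\mu_m,x'-x\rangle\to0.$$
If $x=p$, Lemma 3.1(ii) gives $\mu_m\to a(p)$. If $x\ne p$, let $\nu$ be a unit normal of $D$ at $x$. By Lemma 3.1(iv), $D$ contains $x-Rb(\nu)+RB$ for some $R>0$. Hence $\langle\mu_m,b(\nu)\rangle\to1$, and $\mu_m\to\nu$ by (U).

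It follows that $D$ has a unique unit normal $\nu(x)$ at each boundary point, and that $\nu$ is continuous. By Lemma 3.4(ii), it also follows that $W\cap D\subset\partial D$, and that $\mu(x_m)\to\nu(x)$ whenever $W\ni x_m\to x\in\partial D$.

Choose $x_0\in\operatorname{int}D$. Then $x_0\notin C$, because $C\subset W$. Put $\tilde Z=\{x_0\}$ and
$$\mu(x_0+\tau(\bar x-x_0))=\nu(\bar x)\qquad(\bar x\in\partial D,\ 0<\tau\le1).$$
This extends $\mu$ continuously to $E\setminus\{x_0\}$. On $D\setminus\{x_0\}$, it is the normal field of the nested convex sets $x_0+\tau(D-x_0)$. Together with Lemma 3.4, this proves (11).

In both cases, Tietze's theorem gives a continuous $g_0\ge0$ on $E$ that equals $\|A\cdot\|$ on $C$ and vanishes on $\tilde Z$. The function $g=g_0+\operatorname{dist}(\cdot,C\cup\tilde Z)$ vanishes exactly on $\tilde Z$. Define $\tilde A=g\mu$ outside $\tilde Z$, and $\tilde A=0$ on $\tilde Z$. This is a continuous extension of $A$.

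Suppose that $\langle\tilde Ax,x'-x\rangle\ge0$. If $x\in\tilde Z$, then (11) gives $\langle\tilde Ax',x'-x\rangle\ge0$. Otherwise, put $x_t'=x'+tb(\mu(x))$ for $t>0$. Then $\langle\mu(x),x_t'-x\rangle>0$, so (11) gives $\langle\tilde Ax_t',x_t'-x\rangle\ge0$. Letting $t\downarrow0$ completes the proof. □

## 4 Application to Monotone and Lipschitz Continuous Operators

Theorem 3.1 applies to monotone operators, but it only provides a pseudo-monotone extension. In finite dimension, a simpler auxiliary VI preserves monotonicity.

**Theorem 4.1** *Let $C\subset\mathbb R^n$ be a compact strictly convex body. Every continuous monotone $A:C\to\mathbb R^n$ has a continuous monotone extension to $\mathbb R^n$.*

*Proof* Let $G\subset\mathbb R^{2n}$ be the convex hull of the graph of $A$. It is compact, so it is the intersection of closed Euclidean balls $B_1,B_2,\dots$. The function
$$\Phi=\sum_i2^{-i}\operatorname{dist}(\cdot,B_i)^2$$
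is convex, is of class $C^1$, and grows quadratically. Its gradient vanishes on $G$. Since $\operatorname{dist}(\cdot,B_i)^2$ is strictly convex on every segment outside $B_i$,
$$\langle\nabla\Phi(q)-\nabla\Phi(q'),q-q'\rangle>0\qquad\text{if }q\notin G,\ q'\ne q.\tag{12}$$

For $x\in\mathbb R^n$, consider the VI on $C\times\mathbb R^n$ for
$$F_x(q)=(Ay-\mu,\ y-x)+\nabla\Phi(q),\qquad q=(y,\mu).$$
For a fixed $q_0\in G$, we have $\langle F_x(q),q-q_0\rangle\ge\Phi(q)-O(1+\|\mu\|)$, uniformly for bounded $x$. This is positive for large $q$. Applying [2] on the intersection with a large ball shows that solutions exist. They remain bounded when $x$ does.

A solution satisfies
$$x=y+\nabla_\mu\Phi(q),\qquad\langle Ay-\mu+\nabla_y\Phi(q),y'-y\rangle\ge0\quad\forall y'\in C.$$
Let $q,q'$ be solutions for $x,x'$. Adding their inequalities and using the monotonicity of $A$, we get
$$\langle\mu-\mu',x-x'\rangle\ge\langle\nabla\Phi(q)-\nabla\Phi(q'),q-q'\rangle\ge0.\tag{13}$$

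Suppose that $x=x'$ and $q\ne q'$. By (12) and (13), $q,q'\in G$, and so $y=y'=x$. If $x\in\operatorname{int}C$, the VI gives $\mu=\mu'=Ax$. If $x\in\partial C$, then $x$ is an extreme point of $C$, and the only point of $G$ over $x$ is $(x,Ax)$. Both cases contradict $q\ne q'$.

Thus $\tilde Ax:=\mu$ is well defined, and it is monotone by (13). It is locally bounded and has a closed graph, so it is continuous. For $x\in C$, the solution is $(x,Ax)$. □

For Lipschitz operators on a Hilbert ball there is an explicit formula. It modifies the normal map $AP_C+k(I-P_C)$, whose monotonicity was studied by Zhao and Li [19], by taking a square root of the distance.

**Theorem 4.2** *Let $C$ be the closed unit ball of a Hilbert space, $P_C$ the metric projection, and $d(x)=\operatorname{dist}(x,C)$. Let $A$ be Lipschitz on $C$.*

(i) *If $A$ is monotone with Lipschitz constant $L$, then*
$$\tilde Ax=A(P_Cx)+L\sqrt{d(x)}\,P_Cx$$
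*is a monotone extension of $A$.*

(ii) *If $A$ is pseudo-monotone and $\inf_C\|A\|>0$, then, for all sufficiently large $k$,*
$$\tilde Ax=A(P_Cx)+k\|A(P_Cx)\|\sqrt{d(x)}\,P_Cx$$
*is a pseudo-monotone extension of $A$.*

*Both extensions are $\frac12$-Hölder on bounded sets.*

*Proof* The last claim holds because $P_C$ and $d$ are Lipschitz. Let $T=A$ in (i) and $T=A/\|A\|$ in (ii), and let $L$ be a Lipschitz constant of $T$. Positive factors preserve pseudo-monotonicity, so it suffices to study $\tilde T=TP_C+k\sqrt d\,P_C$.

Take $x,x'$ with $d(x)\ge d(x')$. We may assume that $d(x)>0$. Write $y=P_Cx$, $y'=P_Cx'$ and
$$h=\|y-y'\|,\quad\sigma=d(x)-d(x'),\quad u=1+d(x'),\quad g=k\sqrt{d(x)},\quad g'=k\sqrt{d(x')}.$$
Put $\alpha=\langle Ty,y'-y\rangle$ and $\alpha'=\langle Ty',y-y'\rangle$. Since $x-x'=u(y-y')+\sigma y$ and $\langle y,y-y'\rangle\ge h^2/2$,
$$\begin{aligned}Q&:=\langle\tilde Tx,x'-x\rangle\le u\alpha-\sigma\langle Ty,y\rangle-g\sigma-\tfrac12guh^2,\\ Q'&:=\langle\tilde Tx',x-x'\rangle\le u\alpha'+\sigma\langle Ty',y\rangle+g'\sigma.\end{aligned}\tag{14}$$
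Hence
$$Q+Q'\le u(\alpha+\alpha')+L\sigma h-(g-g')\sigma-\tfrac12guh^2.\tag{15}$$
Also $g(g-g')\ge k^2\sigma/2$, so that
$$(g-g')\sigma+\beta gh^2\ge\sqrt{2\beta}\,k\sigma h\qquad(\beta>0).\tag{16}$$

(i) Here $\alpha+\alpha'\le0$ and $k=L$. Taking $\beta=\frac12$ in (16) gives $Q+Q'\le0$.

(ii) Let $v=y'-y$ and $\phi(\tau)=\langle T(y+\tau v),v\rangle$. If $v\ne0$ and $0<\tau<1$, then $z=y+\tau v$ is an interior point. Write $v=v_0+\phi(\tau)Tz$ with $v_0\perp Tz$. Pseudo-monotonicity gives $\langle T(z+\varepsilon v_0),v_0\rangle\ge0$ for small $\varepsilon>0$. Therefore
$$\begin{aligned}\phi(\tau+\varepsilon)-\phi(\tau)&\ge\langle T(z+\varepsilon v)-T(z+\varepsilon v_0),v_0\rangle+\phi(\tau)\langle T(z+\varepsilon v)-Tz,Tz\rangle\\&\ge-2Lh\varepsilon|\phi(\tau)|.\end{aligned}$$
By Gronwall's inequality, $\alpha>0$ implies $-\alpha'\ge e^{-2Lh}\alpha$. The same holds with $\alpha$ and $\alpha'$ interchanged. Since $h\le2$,
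$$\alpha+\alpha'\le2Le^{4L}h\,|\min\{\alpha,\alpha'\}|.$$

Suppose that $Q,Q'\ge0$. We must show that both vanish. By (14), $-\sigma(1+g)\le u\min\{\alpha,\alpha'\}\le0$. If $g<4L$, it follows that $u(\alpha+\alpha')\le M\sigma h$, where $M=2Le^{4L}(1+4L)$. If $g\ge4L$, then $u(\alpha+\alpha')\le uLh^2\le\frac14guh^2$. In either case, (15) and (16) with $\beta=\frac14$ give
$$Q+Q'\le(M+L-k/\sqrt2)\,\sigma h.$$
For $k\ge\sqrt2(M+L)$, we conclude that $Q=Q'=0$. □

## 5 Examples

We give two examples, one for each kind of feasible set used in the experiments of [1]. Both are built from Rockafellar's monotone operator associated with a convex–concave function [20].

**Example 5.1** Let $C\subset E$ be closed and convex with nonempty interior, and suppose that $\partial C$ contains a nondegenerate segment. After a translation, the segment is $[-z,z]$. Choose a nonzero $d\in E^*$ with $d\ge0$ on $C$; then $d(z)=0$. Choose $f\in E^*$ with $f(z)=1$, and define
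$$Ax=2f(x)d(x)\,f+\big(\tfrac12-f(x)^2\big)d.$$
This quadratic operator is monotone on $C$, since
$$\langle Ax-Ay,x-y\rangle=f(x-y)^2\,\big(d(x)+d(y)\big).$$

Let $\tilde A$ be a pseudo-monotone extension to a neighbourhood of $C$. Choose $v$ with $d(v)=1$, and let $x=-tv$ for small $t>0$. Then $\langle A(\pm z),x\mp z\rangle=t/2>0$, and so $\langle\tilde Ax,x\mp z\rangle\ge0$. Adding these two inequalities gives $\langle\tilde A(-tv),v\rangle\le0$. But $\langle A0,v\rangle=\frac12$, so $\tilde A$ is discontinuous at $0$.

Theorems 3.1 and 4.1 and this example give the following characterization.

**Corollary 5.1** *For a compact convex body $C\subset\mathbb R^n$, the following are equivalent:*

(i) *$C$ is strictly convex;*

(ii) *every continuous pseudo-monotone operator on $C$ has a continuous pseudo-monotone extension to $\mathbb R^n$;*

(iii) *every continuous monotone operator on $C$ has a continuous monotone extension to $\mathbb R^n$;*

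(iv) *every quadratic operator that is monotone on $C$ has a continuous pseudo-monotone extension from $C$ to some neighbourhood of $C$.*

**Example 5.2** Let $2\le p<\infty$, and let $E=\ell_p$ or $E=\ell_p^n$ with $n\ge3$. Let $C$ be the closed ball of radius one centred at $(0,1,0,\dots)$, so that $x_2\ge0$ on $C$ and $0\in\partial C$. With $\varrho=(x_1^2+x_2^2)^{1/2}$, define
$$Ax=\Big(\frac{x_1x_2}{\varrho},\ -\frac{(\varrho-x_2)^2}{\varrho},\ 1,\ 0,\dots\Big),$$
where the first two entries are $0$ if $\varrho=0$.

These two entries are positively homogeneous of degree one and smooth for $\varrho>0$. Hence $A$ is Lipschitz, and clearly $\|Ax\|\ge1$. They equal $(\partial_1\Lambda,-\partial_2\Lambda)$ for $\Lambda=x_2\varrho-x_2^2$. For $x_2>0$,
$$\partial_1^2\Lambda=(x_2/\varrho)^3\ge0,\qquad\partial_2^2\Lambda=3(x_2/\varrho)-(x_2/\varrho)^3-2\le0.$$
Thus $A$ is monotone on $C$.

Let $0<l<\frac18$ and $t=l^p\le l^2$. Put
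$$x=(0,-t,0,\dots),\qquad z_\pm=(\pm l,\ t,\ tl/2,\ 0,\dots).$$
Then $z_\pm\in C$, because $t+(1-t)^p+(tl/2)^p\le1-t+2t^2\le1$. With $\varrho=(l^2+t^2)^{1/2}\ge l$,
$$\langle Az_\pm,x-z_\pm\rangle=-\frac{tl^2}{\varrho}+\frac{2t(\varrho-t)^2}{\varrho}-\frac{tl}2\ge t\Big(\frac l2-4t\Big)>0.$$

Let $\tilde A$ be any pseudo-monotone extension, and write $\xi=\tilde Ax$. Adding the inequalities $\langle\xi,x-z_\pm\rangle\ge0$ gives $-\xi_2\ge l\xi_3/4$. Hence either $\xi_3<\frac12$ or $|\xi_2|\ge l/8$. Since $A0=(0,0,1,0,\dots)$, in both cases
$$\|\tilde Ax-\tilde A0\|\ge\tfrac18\|x\|^{1/p}.$$

**Remark 5.1** For $p=2$, the example works in every Hilbert space of dimension at least three. It shows that the exponent $\frac12$ is optimal in both parts of Theorem 4.2. For $p=3$, it gives a Lipschitz monotone operator on a ball of $\ell_3$ that has continuous pseudo-monotone extensions, by Theorem 3.1, but none that is locally Hölder with an exponent greater than $\frac13$.

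## 6 Conclusions

We have studied when a VI posed on $C$ can be regarded as one whose operator is pseudo-monotone on the whole space. The results are as follows.

(i) On bounded uniformly convex bodies in separable Banach spaces, continuity and pseudo-monotonicity can always be extended together. This gives a counterpart, for operators without a potential, of the results for quasiconvex functions in [13,14].

(ii) For compact convex bodies in $\mathbb R^n$, strict convexity is necessary and sufficient, in both the pseudo-monotone and the monotone class. In particular, the global assumption is a real restriction on every full-dimensional polytope in dimension at least two.

(iii) Requiring both Lipschitz continuity and pseudo-monotonicity on the whole space excludes some Lipschitz monotone problems on a ball in $\mathbb R^3$. Requiring only continuity and pseudo-monotonicity, as in [1], excludes none of them.

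We have not characterized the unbounded sets with the extension property, nor closed the gap between strict and uniform convexity in infinite dimension.
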